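# An Efficient Kernel Theorem for Stream Automata, with Tight White-Box Bounds for Frequency Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-pass algorithms for an $n$-dimensional frequency vector $f$ under insertions and deletions. Ganguly showed that a deterministic algorithm estimating every coordinate of $f$ within $\epsilon\|f\|_p$ needs about $K=\min(n,\,n^{2-2/p}/\epsilon^2)$ counters. His proof gives no feasible way to find a stream on which a smaller algorithm errs. For several other problems, cryptography puts such streams beyond the reach of efficient adversaries.

We prove an efficient form of the kernel theorem behind this bound. It gives one attack against all algorithms, linear or not, of which the adversary can run copies. Suppose that inputs fooling any given $(k-1)$-dimensional real linear sketch can be found in polynomial time, and that their correct answers remain efficiently distinguishable under a polynomially small perturbation. Then the attack defeats, in polynomial time, every algorithm with $k\log n-O(1)$ bits. For an arbitrary problem, an algorithm of this size that resists all adversaries making polynomially many runs yields one fixed linear sketch of dimension $k-1$. This sketch is correct up to such a perturbation throughout a ball.

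In particular, fix $p>1$, let $\epsilon\le1/4$, and allow streams of sufficiently large polynomial length. Frequency estimation by polynomial-time algorithms against polynomial-time white-box adversaries then has space complexity $\Theta(K\log n)$, whatever cryptographic assumptions are made.

## 1 Introduction

A data stream over the domain $[n]$ is a sequence $\sigma$ of updates $\pm e_i$, and its frequency vector $f(\sigma)\in\mathbb Z^n$ is their sum. A streaming algorithm reads $\sigma$ once, keeps a small summary, and answers a question about $f=f(\sigma)$. The basic question is $\mathrm{ApproxFreq}_p(\epsilon)$, which asks for a vector $\hat f$ with

$$\|\hat f-f\|_\infty\le\epsilon\|f\|_p .$$

For $p\le2$ and constant $\epsilon$, randomized sketches solve it in poly-logarithmic space, provided the stream is independent of their coins [3, 4]. Ganguly [6, 7] showed that, up to logarithmic factors, its deterministic space complexity is

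$$K=\min\left(n,\ n^{2-2/p}/\epsilon^2\right).$$

*Review of deterministic lower bounds.* The argument of [7] has two steps. The first replaces the algorithm by a quotient of $\mathbb Z^n$ and discards the torsion, leaving an orthogonal projection $P$ of low rank. The second exhibits a vector $e_i-Pe_i$ that lies in the kernel of $P$ and has a heavy coordinate. The first step has since been extended to randomized algorithms and restricted streams [16, 1, 12, 14], and recently to streams of polynomial length [13].

Only the second step is efficient. The first rests on pairs of streams that lead to the same configuration. If the algorithm keeps a collision-resistant hash of its input, no such pair can feasibly be found. This matters for the motivation given in [7], that a service provider should never misclassify a customer. It would serve the provider equally well if nobody could produce a stream that causes a misclassification. We ask whether this guarantee is any cheaper.

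*Review of adversarial streams.* In the white-box model of Ajtai et al. [2], the stream is chosen by an adversary who sees the memory of the algorithm. Their lower bounds require a computationally unbounded adversary. Against polynomial-time adversaries, lattice assumptions do circumvent deterministic lower bounds, for coarse counting of distinct items, rank decision, and exact sparse and low-rank recovery [2, 5].

Polynomial-time attacks are known when the algorithm is itself a linear sketch [11, 9]. Linearity matters there: if the adversary sees only the outputs of a single run, nonlinear algorithms find $\ell_2$ heavy hitters in poly-logarithmic space [10]. We know of no published result that carries Ganguly's bound over to general algorithms facing efficient adversaries.

*Contributions.* We make the first step efficient for all problems at once, at the price of a small perturbation of the input.

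Our adversary makes *trials*: it submits a continuation of the stream and receives the output of a copy of the algorithm. It is *$L$-bounded* if it makes at most $L^2$ trials and no stream involved is longer than $L$. A white-box adversary can simulate trials, efficiently so if the algorithm is efficient. For a deterministic algorithm, input-output access suffices.

A *problem* assigns to each $f\in\mathbb Z^n$ a set $O(f)$ of correct outputs within a finite set $O$. For $v\in\mathbb R^n$ put

$$O_\Delta(v)=\bigcup\{O(f): f\in\mathbb Z^n,\ \|f-v\|_\infty\le2\Delta\}.$$

Let $\mathcal B$ be the Euclidean ball of radius $H\Delta$ about the origin, so that $1/H$ measures the relative size of the perturbation. Write $P_V$ for the orthogonal projection onto a subspace $V$. An *$r$-obstruction* for $V$ consists of points $v_1,\dots,v_r\in\mathcal B$ with the same projection onto $V$, together with pairwise disjoint sets $O_l\supseteq O_\Delta(v_l)$.

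**Theorem 1.** *Let $1\le k\le n$ and $m\ge2$ be integers, $H\ge1$ and $0<\gamma<1$. There is $\Delta_0=\mathrm{poly}(n,m,H,1/\gamma)$ such that the following holds for every integer $\Delta\ge\Delta_0$, with $L=\mathrm{poly}(\Delta)$. Fix a problem, and let $A$ be a possibly randomized one-pass algorithm that uses at most $k\log m-\log(1/\gamma)$ bits on streams of length at most $L$.*

*(1.) If every subspace of dimension $k-1$ has an $r$-obstruction, then an $L$-bounded adversary, independent of $A$, makes $A$ err with probability at least $1-1/r-6\gamma$. It runs in polynomial time if the obstructions can be found, and membership in their sets tested, in polynomial time. If their points are nonnegative, no frequency is ever negative.*

*(2.) Suppose no $L$-bounded adversary makes $A$ err with probability more than $\delta$. Then there are a fixed subspace $V$ of dimension $k-1$ and a randomized decoder $D$ such that, for every $v\in\mathcal B$,*

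$$\Pr[D(P_Vv)\in O_\Delta(v)]\ge1-\delta-6\gamma .$$

*(3.) Suppose $A$ runs in polynomial time, and the hypothesis of (2.) is assumed only for polynomial-time white-box adversaries. Let $O'(v)\supseteq O_\Delta(v)$ be decidable in polynomial time. For every polynomial-time map $\mathrm{Adv}$ from pairs $(V,D)$ to $\mathcal B$, there is a polynomial-time procedure, depending on $\mathrm{Adv}$, that samples a subspace $V$ of dimension $k-1$ and a polynomial-time decoder $D$ such that $v=\mathrm{Adv}(V,D)$ satisfies $\Pr[D(P_Vv)\in O'(v)]\ge1-\delta-6\gamma$.*

Here polynomial time means polynomial in $\Delta$. The algorithm may use keys, reference strings and random oracles free of charge. For frequency estimation we obtain the following.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with this property. Fix a rational $p\ge1$, and let $n\ge n_0$, $0<\epsilon\le1/4$ and $L\ge n^{63}$. An $L$-bounded adversary running in time $\mathrm{poly}(L)$ makes every one-pass algorithm with at most $cK\log L$ bits fail at $\mathrm{ApproxFreq}_p(\epsilon)$ with probability at least $0.45$. For $\epsilon\le1/160$ the probability is at least $0.9$, and no frequency is ever negative.*

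*Conversely, $O(K\log L)$ bits suffice deterministically for each fixed $p>1$, and also for $p=1$ when $\epsilon\le n^{-\Omega(1)}$.*

Section 4 also treats arbitrary families of linear queries, norm estimation and rank-one approximation.

The exponent 63 is not optimized. Some lower limit on $L$ is necessary, since $O((L/\epsilon)^{2/3})$ words suffice for $p=2$ [15]. The perturbation is what keeps Theorem 1 consistent with [2, 5], since support size and rank are not stable under it.

Two ingredients are borrowed. Streams of many random batches followed by a cancelling batch appear in the reductions [12, 13]. Learning a subspace from the responses of an algorithm is the strategy of Hardt and Woodruff [11]. In our setting no sketching matrix is given, and the relevant subspace may change as the stream advances.

*Organization.* Section 2 fixes the model. Section 3 proves the kernel theorem and Theorem 1. Sections 4 and 5 give lower and upper bounds for specific problems. Three elementary lemmas are proved in the Appendix.

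## 2 Review: Stream Automata and Adversaries

We use the notation of [6, 7], with randomization added. A *stream automaton* is a tuple $A=(n,C,o,\oplus,\psi)$. Here $C$ is a finite set of configurations, $o$ is the initial configuration, $q\oplus\tau$ is the configuration reached from $q$ on the stream $\tau$, and $\psi(q)\in O$ is the output. The automaton uses $\log|C|$ bits, with logarithms to base 2. An algorithm meant for streams of bounded length becomes an automaton once its unused transitions are defined arbitrarily.

Transitions and outputs may use fresh coins. The automaton may also depend on read-only data, sampled before the stream begins and not counted as space. In Section 3 we condition on this data. The resulting bounds hold for each of its values, and hence on average.

An *adversary* interacts with a live automaton, currently in configuration $q$, in two ways.

- It may *feed* a stream $\tau$, which replaces $q$ by $q\oplus\tau$.
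- It may make a *trial* with a stream $\tau$, which returns an independent sample of $\psi(q\oplus\tau)$ and leaves $q$ unchanged.

When the adversary stops, the live automaton produces an output. It *errs* if this output is not in $O(f(\sigma))$, where $\sigma$ is the whole stream fed. The length bound for an $L$-bounded adversary applies to $\sigma$, and to each trial together with the stream fed before it. Its running time does not include the work done by the automaton. A *white-box* adversary also sees $q$ and has access to the read-only data.

For a matrix $J$, we write $\|J\|$, $\|J\|_F$ and $\|J\|_*$ for the operator, Frobenius and nuclear norms. Its $k$th largest singular value is $s_k(J)$, taken to be $0$ if there are fewer than $k$. We need the standard fact about submatrices of maximal volume.

**Lemma 1.** *Let $W$ be a $d\times n$ matrix with orthonormal rows. There is a set $I$ of $d$ columns such that $W_I$ is invertible, $\|W_I^{-1}\|\le n$, and all entries of $Y=W_I^{-1}W$ lie in $[-1,1]$.*

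## 3 Finding the Kernel

We study the probability that the output passes a test, as a function of the final frequency vector. At most moments of a long random stream, any list of gradients of such functions nearly lies in a subspace of dimension $k-1$. If the automaton distinguishes two vectors with the same projection onto this subspace, we obtain a gradient outside it and add that to the list. The nuclear norm of the list shows that this cannot happen often.

Throughout this section $|C|\le\gamma m^k$. Set

$$R=\lceil(2nH/\gamma)^2\rceil,\qquad \Delta_0=\lceil18n^4m^2H\sqrt R/\gamma\rceil,\qquad T=\lceil\Delta^4/\gamma\rceil,\qquad Q=RT,$$

$$L=\lceil 2Qnm+n(H+2)\Delta\rceil,\qquad \zeta=n^3m^2\sqrt R/\Delta^2 .$$

When $\Delta=\Delta_0$, this gives

$$L=O(n^{23}m^9H^{10}\gamma^{-11}).\tag{1}$$

For $x\in\mathbb Z^n$, let $[x]$ be the stream consisting of $|x_i|$ copies of $\mathrm{sign}(x_i)e_i$ for $i=1,\dots,n$. A *batch* is $[X]$ with $X$ uniform in $\{0,\dots,m-1\}^n$. After $t\le Q$ independent batches have been fed, let $q_t$ be the configuration and $z_t$ the frequency vector.

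Let $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are independent and uniform in $[0,\Delta]^n$. For $y\in\mathbb R^n$, define the random stream

$$\tau_t(y)=[X_{t+1}]\circ\dots\circ[X_Q]\circ\Big[\lfloor y+\xi\rfloor-\sum_{u=t+1}^QX_u\Big],$$

using fresh batches and fresh $\xi$. We call $\tau_t(v-z_t)$ a *completion towards $v$*. It brings the frequency vector to $\lfloor v+\xi\rfloor$, which is within $2\Delta$ of $v$ in each coordinate. If $v\in\mathcal B$, the completed stream has length at most $L$. If $v\ge0$, no frequency becomes negative, because the last block moves each coordinate monotonically.

A *test* is a function $\varphi:O\to\{0,1\}$. Define

$$\Psi_{t,q,\varphi}(y)=\mathbb E\,\varphi\big(\psi(q\oplus\tau_t(y))\big),\qquad F_t(v,\varphi)=\Psi_{t,q_t,\varphi}(v-z_t).$$

Thus $F_t(v,\varphi)$ is the probability that the output passes $\varphi$ if the present stream is completed towards $v$.

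**Lemma 2.** *Each $\Psi=\Psi_{t,q,\varphi}$ is continuously differentiable. With $Z=\varphi(\psi(q\oplus\tau_t(y)))$,*

$$\partial_i\Psi(y)=\frac{\mathbb E[Z\mid\xi_i'=\Delta]-\mathbb E[Z\mid\xi'_i=0]}{\Delta}.\tag{2}$$

*Moreover, for all $x,y\in\mathbb R^n$,*

$$|\partial_i\Psi(y-x)-\partial_i\Psi(y)|\le\frac{2\|x\|_1}{\Delta^2},\qquad \big|\Psi(y-x)-\Psi(y)+\langle\nabla\Psi(y),x\rangle\big|\le\frac{\|x\|_1^2}{\Delta^2}.$$

Conditioning in (2) simply means fixing the value of $\xi_i'$. So two trials give an unbiased estimate of $\partial_iF_t(v,\varphi)$, with values in $[-1/\Delta,1/\Delta]$.

Taking integer parts commutes with integer shifts. Conditioning on the first batch of $\tau_{t-1}(y)$ therefore gives

$$\Psi_{t-1,q,\varphi}(y)=\mathbb E\,\Psi_{t,\,q\oplus[X],\,\varphi}(y-X).$$

The right side is a finite average, so it may be differentiated term by term. Hence, once $v$ and $\varphi$ are fixed, *both $F_t(v,\varphi)$ and $\nabla F_t(v,\varphi)$ are martingales as further batches are fed.*

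A *challenger* is any randomized rule that receives a subspace $V$ and returns a test $\varphi$ and points $v,w\in\mathcal B$ with $P_Vv=P_Vw$. It may use the history of the interaction, including the configurations if these are visible. A *probe* is a pair $(y,\varphi)$ with $y\in\mathcal B$.

**Procedure Kernel.** Choose $\rho^*$ uniformly from $[R]$, hidden from the challenger. Start with no probes, and perform $\rho^*$ rounds of the following steps.

1. Choose $\theta$ uniformly from $[T]$ and feed $\theta$ batches. Let $t$ be the total number fed so far.
2. Let $J$ be the matrix with one row $\nabla F_t(y,\varphi)$ for each probe. Form an estimate $\hat J$ by averaging $T$ independent estimates of each entry. Compute a rational subspace $V$ of dimension $k-1$ with $\|\hat J(I-P_V)\|\le s_k(\hat J)+\zeta$.
3. Give $V$ to the challenger and receive $(v,w,\varphi)$.
4. Choose $y$ uniformly on the segment from $w$ to $v$, and add the probe $(y,\varphi)$.

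The procedure feeds at most $Q$ batches and makes at most $2R^2nT\le L^2$ trials. Step 2 is an approximate singular value decomposition. So the procedure takes polynomial time, apart from running the challenger and its tests.

Real random numbers enter only through the integer parts $\lfloor y+\xi\rfloor$. Since each $\xi_i''$ has density at most 1, polynomially many bits determine all these integer parts except with probability $\gamma/2$. We analyze the exact procedure and allow for this loss in Theorem 1.

**Theorem 3 (Kernel theorem).** *For every automaton with $|C|\le\gamma m^k$ and every challenger, the values in the last round satisfy*

$$\mathbb E\,|F_t(v,\varphi)-F_t(w,\varphi)|\le5\gamma .$$

In this sense $V^\perp$ acts as a kernel of the automaton, as far as the challenger can tell. The proof takes three lemmas.

**Lemma 3.** *Let $J$ be a matrix with $n$ columns and $b$ a vector. For $X$ uniform in $\{0,\dots,m-1\}^n$,*

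$$\Pr\big[\|JX-b\|_2<s_k(J)/(2n)\big]\le m^{-k}.$$

*Proof.* We may assume $s_k(J)>0$. Let the rows of $W$ be the top $k$ right singular vectors of $J$, and take $I$ from Lemma 1. If distinct integer vectors $x,x'$ agree outside $I$, then

$$\|J(x-x')\|_2\ge s_k(J)\,\|W(x-x')\|_2\ge s_k(J)/n .$$

So, once the coordinates outside $I$ are fixed, at most one of the $m^k$ choices on $I$ satisfies the event. ∎

**Lemma 4.** *In each round, conditionally on all earlier rounds, $\|J(I-P_V)\|\le9\zeta$ with probability at least $1-3\gamma$.*

*Proof.* Let $(y_j,\varphi_j)$ be the probes at the start of the round; there are fewer than $R$. Let $t_0$ be the number of batches fed before the round. The vectors $\mu_u=(F_u(y_j,\varphi_j))_j$, for $u\ge t_0$, form a martingale with entries in $[0,1]$. Imagine continuing it for $T$ batches. Its increments are orthogonal, so

$$\sum_{u=t_0+1}^{t_0+T}\mathbb E\|\mu_u-\mu_{u-1}\|_2^2\le R .$$

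The index $t=t_0+\theta$ is uniform in this range, and $\gamma T\ge\Delta^4$. By Markov's inequality, with probability at least $1-\gamma$,

$$\|\mu_t-\mu_{t-1}\|_2\le\sqrt R/\Delta^2.\tag{3}$$

Next condition on $t$ and on everything before the $t$th batch $[X]$. For each configuration $q\in C$, define a vector $b_q$ and a matrix $J_q$ by

$$(b_q)_j=\Psi_{t,q,\varphi_j}(y_j-z_{t-1})-(\mu_{t-1})_j,\qquad \text{row } j\text{ of }J_q=\nabla\Psi_{t,q,\varphi_j}(y_j-z_{t-1}).$$

None of these depends on $X$. By Lemma 3 and a union bound over $C$, with probability at least $1-|C|m^{-k}\ge1-\gamma$,

$$s_k(J_q)\le2n\|J_qX-b_q\|_2\quad\text{for every }q\in C.\tag{4}$$

Suppose that (3) and (4) hold, and take $q=q_t$. Since $z_t=z_{t-1}+X$ and $\|X\|_1\le nm$, Lemma 2 gives

$$\|(\mu_t-\mu_{t-1})-(b_q-J_qX)\|_2\le\frac{n^2m^2\sqrt R}{\Delta^2},\qquad \|J-J_q\|_F\le\frac{2nm\sqrt{Rn}}{\Delta^2}\le2\zeta .$$

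The first bound and (3) give $\|J_qX-b_q\|_2\le2\zeta/n$. Hence $s_k(J_q)\le4\zeta$ by (4), and the second bound gives $s_k(J)\le6\zeta$.

Finally, $\mathbb E\|\hat J-J\|_F^2\le Rn/(T\Delta^2)\le\gamma\zeta^2$. So $\|\hat J-J\|\le\zeta$ with probability at least $1-\gamma$. When all three events hold, $s_k(\hat J)\le7\zeta$, and

$$\|J(I-P_V)\|\le\zeta+\|\hat J(I-P_V)\|\le9\zeta. \qquad ∎$$

The union bound in (4) is the only use of the space bound. The adversary never needs to find two streams that reach the same configuration.

**Lemma 5.** *Let $J^+$ be obtained from a matrix $J$ with $n$ columns by appending a row $g$. For every orthogonal projection $P$,*

$$\|J^+\|_*-\|J\|_*\ge\max\big(0,\ \|(I-P)g\|_2-n\|J(I-P)\|\big).$$

*Proof (Of Theorem 3).* Run all $R$ rounds. Since $\rho^*$ is independent of this run, it suffices to bound the average of $\mathbb E\,d_\rho$, where $d_\rho=|F_t(v,\varphi)-F_t(w,\varphi)|$ is evaluated in round $\rho$.

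Let $J_\rho$ be the matrix of step 2. Let $J^+_\rho$ be the same matrix with the row $g=\nabla F_t(y,\varphi)$ of the new probe appended. Put $\Phi_\rho=\mathbb E\|J_\rho^+\|_*$ and $\Phi_0=0$.

Gradients are martingales, so the conditional mean of $J_\rho$ given the earlier rounds is $J^+_{\rho-1}$. The nuclear norm is convex, and therefore

$$\mathbb E\|J_\rho\|_*\ge\Phi_{\rho-1}.\tag{5}$$

Thus the changes that step 1 makes to old gradients cannot reduce the potential on average.

The vector $v-w$ is orthogonal to $V$ and has length at most $2H\Delta$. Integrating along the segment gives

$$d_\rho=|\mathbb E_y\langle g,v-w\rangle|\le2H\Delta\;\mathbb E_y\|(I-P_V)g\|_2 .$$

The event of Lemma 4 is decided before $y$ is chosen. On that event, Lemma 5 gives

$$d_\rho\le2H\Delta\,\big(\mathbb E_y\|J_\rho^+\|_*-\|J_\rho\|_*+9n\zeta\big).$$

Off that event, $d_\rho\le1$ and the right side is still nonnegative. Taking expectations and using (5),

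$$\mathbb E\,d_\rho\le3\gamma+2H\Delta\,(\Phi_\rho-\Phi_{\rho-1}+9n\zeta).$$

The entries of $J_R^+$ are at most $1/\Delta$ in absolute value, so $\Phi_R\le\sqrt n\,\mathbb E\|J_R^+\|_F\le n\sqrt R/\Delta$. Summing over the rounds,

$$\frac1R\sum_{\rho=1}^R\mathbb E\,d_\rho\le3\gamma+\frac{2nH}{\sqrt R}+\frac{18n^4m^2H\sqrt R}{\Delta}\le5\gamma . \qquad ∎$$

*Proof (Of Theorem 1).* In each part the adversary runs Procedure Kernel and then feeds a completion towards the last point $v$. This adversary is $L$-bounded. The challenger will always choose a test equal to 1 on $O_\Delta(v)$, so every correct output passes it. By Theorem 3,

$$\Pr[A\text{ is correct}]\le\mathbb E\,F_t(v,\varphi)\le\mathbb E\,F_t(w,\varphi)+5\gamma.\tag{6}$$

(1.) The challenger finds an $r$-obstruction and picks $l\in[r]$ uniformly. It returns $v=v_l$, $w=v_1$ and the indicator of $O_l$. The sets are disjoint and $w$ does not depend on $l$, so $\mathbb E\,F_t(w,\varphi)\le1/r$. Now apply (6). If the points are nonnegative, so are all probes, and no frequency becomes negative.

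(2.) Put $\beta=1-\delta-6\gamma$ and suppose the conclusion is false. Then every $V$ of dimension $k-1$ contains a point $w\in\mathcal B$ with the following property: no distribution on $O$ gives mass at least $\beta$ to all the sets $O_\Delta(v)$ with $v\in\mathcal B$ and $P_Vv=w$.

Since $O$ is finite, there are finitely many such sets. By the minimax theorem, there is a distribution on these points $v$ under which every fixed output lies in $O_\Delta(v)$ with probability less than $\beta$. The challenger samples $v$ from it and returns $v$, $w$ and the indicator of $O_\Delta(v)$. Then $\mathbb E\,F_t(w,\varphi)\le\beta$. By (6), $A$ is correct with probability at most $1-\delta-\gamma$, a contradiction.

(3.) At time $t$, let $D(y)$ run a copy of $A$ from $q_t$ on a completion towards $y$ and return its output. A white-box adversary can construct this decoder. The challenger returns $v=\mathrm{Adv}(V,D)$, $w=P_Vv$ and the indicator of $O'(v)$. The resulting adversary takes polynomial time.

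Output the pair $(V,D)$ of the last round. By (6),

$$\Pr[D(P_Vv)\in O'(v)]=\mathbb E\,F_t(w,\varphi)\ge\Pr[A\text{ is correct}]-5\gamma .$$

Finite precision costs at most $\gamma/2$ on each side, which gives the claim. ∎

## 4 Lower Bounds for $\mathrm{ApproxFreq}_p$ and Other Problems

In this section we apply Theorem 1(1.) with $\gamma=1/128$ and $\Delta=\Delta_0$. The automaton may then use $k\log m-7$ bits, for any integer $m\ge2$. A 2-obstruction makes it err with probability at least $0.45$, and a 20-obstruction with probability at least $0.9$.

Fix a rational $p\ge1$ with conjugate exponent $p'$. Let $a_1,\dots,a_N$ be rational vectors with $\|a_j\|_{p'}\le1$. The *linear query problem* asks for every $\langle a_j,f\rangle$ within $\epsilon\|f\|_p$. Let $\mathrm{rank}_\omega$ be the least dimension of a subspace within $\ell_{p'}$-distance $\omega$ of every $a_j$.

**Theorem 4.** *Let $0<\epsilon,\eta\le1$. The following hold for the linear query problem, with adversaries whose running time is polynomial in $n,m,1/\epsilon,1/\eta$ and the size of the list $a_1,\dots,a_N$.*

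*(1.) Every automaton with at most $\mathrm{rank}_{(1+\eta)\epsilon}\log m-7$ bits can be made to err with probability at least $0.45$.*

*(2.) Every automaton with at most $\mathrm{rank}_{80\epsilon}\log m-7$ bits can be made to err with probability at least $0.9$, with all frequencies nonnegative throughout.*

*Proof.* Let $k=\mathrm{rank}_\omega$; there is nothing to prove if $k=0$. If $\dim V=k-1$, some $a_j$ is at distance more than $\omega$ from $V$. By duality, that distance equals

$$\max\{\langle a_j,u\rangle: u\in V^\perp,\ \|u\|_p\le1\}.$$

These $N$ convex programs can be solved to additive error $\eta\epsilon/2$ in polynomial time.

Suppose that $\|v\|_p\le h\Delta$ and $\|f-v\|_\infty\le2\Delta$. Then $\|f-v\|_p\le2n\Delta$, so every correct answer to query $j$ on $f$ differs from $\langle a_j,v\rangle$ by at most

$$2n\Delta+\epsilon(h\Delta+2n\Delta)\le(\epsilon h+4n)\Delta.\tag{7}$$

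Such points $v$ lie in $\mathcal B$ if we take $H=nh$.

(1.) Find $j$ and a feasible $u$ with $\langle a_j,u\rangle\ge(1+\eta/2)\epsilon$. Put $h=9n/(\eta\epsilon)$ and take the points $\pm h\Delta u$. By (7), correct answers to query $j$ are positive near the first point and negative near the second. This is a 2-obstruction.

(2.) Find $j$ and a feasible $u$ with $\langle a_j,u\rangle\ge60\epsilon$. Write $u=u^+-u^-$ in positive and negative parts. Put $h=9n/\epsilon$ and

$$v_l=h\Delta\Big(\tfrac l{20}\,u^++\big(1-\tfrac l{20}\big)u^-\Big),\qquad l=1,\dots,20 .$$

These points are nonnegative, have $\ell_p$ norm at most $h\Delta$, and differ by multiples of $u$. The values $\langle a_j,v_l\rangle$ are at least $3\epsilon h\Delta$ apart, while the radius in (7) is $\frac{13}9\epsilon h\Delta$. The corresponding intervals are disjoint, which gives a 20-obstruction. ∎

The problem $\mathrm{ApproxFreq}_p$ is the case $a_j=e_j$. Its rank is bounded by a trace argument like that of [7].

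**Lemma 6.** *For the queries $e_1,\dots,e_n$ and $0<\omega\le1/2$,*

$$\mathrm{rank}_\omega\ge\tfrac1{16}\min\big(n,\ n^{2-2/p}/\omega^2\big).$$

*Proof.* Let $U$ be a matrix of rank $k$ whose $i$th row is within $\ell_{p'}$-distance $\omega$ of $e_i$. Its trace is at least $n/2$. Each row has Euclidean norm at most

$$1+\omega\max(1,n^{1/p-1/2})\le2\max(1,\omega n^{1/p-1/2}).$$

Hence

$$n/2\le\|U\|_*\le\sqrt k\,\|U\|_F\le2\sqrt{kn}\,\max(1,\omega n^{1/p-1/2}),$$

and squaring gives the claim. ∎

*Proof (Of Theorem 2, lower bounds).* We may assume $\epsilon\ge1/n$, since raising $\epsilon$ to $1/n$ makes the problem easier and leaves $K=n$. Apply Theorem 4 with $\eta=1$ and $m=\lfloor L^{1/63}\rfloor\ge n$.

In both parts $H\le9n^3$. By (1), the streams have length $O(n^{53}m^9)=O(L^{62/63})$, which is at most $L$ for $n\ge n_0$. By Lemma 6, the relevant rank $k$ is positive and is $\Omega(K)$. So $k\log m-7=\Omega(K\log L)$. ∎

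For a deterministic algorithm, the attack can be repeated and each final output checked against the true vector. An explicit failing stream is then found with probability $1-2^{-n}$, in time $\mathrm{poly}(L)$, from input-output access alone.

We close with two nonlinear problems. The second shows that the exact low-rank recovery of [5] has no approximate counterpart in comparable space.

**Theorem 5.** *Let $\alpha,\kappa\ge1$. In each case below, an adversary running in time $\mathrm{poly}(n,m,\alpha,\kappa)$ makes every automaton with at most $k\log m-7$ bits err with probability at least $0.9$.*

*(1.) The task is to output a number in $[\|f\|,\alpha\|f\|]$, for a norm with $\|x\|_\infty/\kappa\le\|x\|\le\kappa\|x\|_\infty$. Here $k=n$.*

*(2.) The vector $f$ is a $d\times d$ matrix, with $d\ge40$. The task is to output a unit vector $x$ that minimizes $\|(I-xx^T)f\|_F$ within a factor $\alpha$. Here $k=\lceil d^2/(128\alpha^2)\rceil$.*

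*Proof.* (1.) Choose $u\in V^\perp$ with $\|u\|_\infty=1$. Put $b=4\alpha\kappa^2$, $H=nb^{20}$, and $v_l=b^l\Delta u$ for $l=1,\dots,20$. Outputs in $O_\Delta(v_l)$ lie in the interval $[\,b^l\Delta/(2\kappa),\ 3\alpha\kappa b^l\Delta/2\,]$. These intervals are disjoint.

(2.) For the matrix units $E_{ij}$, we have $\sum_{i,j}\|P_VE_{ij}\|_F^2=k-1$. So at least $d/2\ge20$ rows $i$ contain a position $j$ with

$$\|P_VE_{ij}\|_F^2\le2(k-1)/d^2\le1/(64\alpha^2).$$

For 20 such rows take $v_i=H\Delta(E_{ij}-P_VE_{ij})$, with $H=16\alpha d$. These points lie in $\mathcal B\cap V^\perp$.

A matrix within $2\Delta$ of $v_i$ in each entry equals $H\Delta(E_{ij}+Z)$ with $\|Z\|_F\le1/(4\alpha)$. Comparing with the candidate $e_i$, a correct output $x$ has $\|(I-xx^T)(E_{ij}+Z)\|_F\le\alpha\|Z\|_F$. Therefore

$$\sqrt{1-x_i^2}=\|(I-xx^T)E_{ij}\|_F\le(\alpha+1)\|Z\|_F\le1/2 .$$

The sets of unit vectors $\{x:x_i^2\ge3/4\}$ are disjoint for different $i$. ∎

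## 5 Upper Bound

We first show that a real linear sketch can be maintained with short counters. Its matrix is read-only data.

**Lemma 7.** *Let $\dim V=d$ and $0<\lambda<1$. On streams of length at most $L$, a deterministic automaton with $O(d\log(nL/\lambda))$ bits determines $P_Vv$ for some real vector $v$ with $\|v-f\|_1\le\lambda\|f\|_\infty$.*

*Proof.* Apply Lemma 1 to an orthonormal basis of $V$. The rows of $Y$ span $V$, and $Y_I$ is the identity. Round the entries of $Y$ to multiples of $1/\lceil n^2/\lambda\rceil$ to obtain $\tilde Y$, and maintain $\tilde Yf$ exactly.

The vector $e=(\tilde Y-Y)f$ has $\|e\|_1\le\lambda\|f\|_\infty$. Let $v$ be $f$ with $e$ added on the coordinates in $I$. Then $Yv=\tilde Yf$, and $Yv$ determines $P_Vv$. ∎

Taking $\lambda=1/L$ gives a converse to Theorem 1(2.). The sketch obtained there can be kept in $O(k\log L)$ bits. Since the decoder uses fresh coins, its guarantee holds against every adversary whenever $\|f\|_2\le H\Delta-1$, with the perturbation increased by at most 1.

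Lemma 7 also matches Theorem 4. Choose $V$ of dimension $\mathrm{rank}_{(1-\eta)\epsilon}$, and vectors $\tilde a_j\in V$ with $\|\tilde a_j-a_j\|_{p'}\le(1-\eta)\epsilon$. Take $\lambda=\eta\epsilon/2$ and answer query $j$ with $\langle\tilde a_j,v\rangle$. Since $\|\tilde a_j\|_{p'}\le2$, the error is at most

$$(1-\eta)\epsilon\|f\|_p+2\lambda\|f\|_p=\epsilon\|f\|_p .$$

So $O(\mathrm{rank}_{(1-\eta)\epsilon}\log(nL/(\eta\epsilon)))$ bits suffice deterministically.

For $\mathrm{ApproxFreq}_p$ no stored matrix is needed. We recall the Reed–Solomon variant [17] of CR-precis [8], with the accuracy scaled as in [7].

*Proof (Of Theorem 2, upper bound).* Put $\epsilon'=\epsilon n^{1/p-1}$ and $d=\lceil\log n/\log(1/\epsilon')\rceil$. Choose a prime $r$ between $d/\epsilon'$ and $4d/\epsilon'$. Since $r^d\ge n$, the items can be given distinct polynomials $g_i$ of degree less than $d$ over $\mathbb F_r$.

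For each $(a,b)\in\mathbb F_r^2$, keep the sum of those $f_i$ with $g_i(a)=b$. Estimate $f_i$ by the average of the $r$ counters $(a,g_i(a))$. Two of the polynomials agree at fewer than $d$ points, so the error is at most

$$(d/r)\|f\|_1\le\epsilon'\|f\|_1\le\epsilon\|f\|_p .$$

This uses $O(d^2n^{2-2/p}/\epsilon^2)$ counters of $O(\log L)$ bits, and $d=O(1)$ in the stated cases. If that is more than $n$ counters, store $f$ itself. ∎

## A Proofs

*Proof (Of Lemma 1).* Choose $I$ to maximize $|\det W_I|$; the maximum is positive because $W$ has rank $d$. By Cramer's rule, each entry of $Y$ is, up to sign, the determinant of $d$ columns of $W$ divided by $\det W_I$. It therefore lies in $[-1,1]$. Since $WW^T$ is the identity, $W_I^{-1}=YW^T$. Hence $\|W_I^{-1}\|\le\|Y\|_F\le\sqrt{dn}\le n$. ∎

*Proof (Of Lemma 2).* Average first over the batches and the coins of the automaton. This writes $\Psi(y)=\mathbb E\,G_0(y+\xi'+\xi'')$ for a measurable function $G_0$ with values in $[0,1]$. Put $G(y)=\mathbb E\,G_0(y+\xi'')$.

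The uniform distributions on $[0,\Delta]^n$ and on its translate by $x$ have total variation distance at most $\|x\|_1/\Delta$. So $|G(y-x)-G(y)|\le\|x\|_1/\Delta$. In particular $G$ is continuous, and we may differentiate

$$\Psi(y)=\Delta^{-n}\int_{y+[0,\Delta]^n}G .$$

The derivative in $y_i$ is $1/\Delta$ times the difference between the averages of $G$ over two opposite faces of the cube. This is (2).

Each face average changes by at most $\|x\|_1/\Delta$ when $y$ is replaced by $y-x$, which gives the first inequality. The left side of the second is at most

$$\int_0^1|\langle\nabla\Psi(y-\lambda x)-\nabla\Psi(y),x\rangle|\,d\lambda\le\int_0^1\frac{2\lambda\|x\|_1^2}{\Delta^2}\,d\lambda=\frac{\|x\|_1^2}{\Delta^2}. \qquad ∎$$

*Proof (Of Lemma 5).* Let $\Pi$ be the projection that sets the last row to zero. The matrices $2\Pi-I$ and $2P-I$ are orthogonal. Therefore the matrix

$$\tfrac12\big(J^++(2\Pi-I)J^+(2P-I)\big)=\Pi J^+P+(I-\Pi)J^+(I-P)$$

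has nuclear norm at most $\|J^+\|_*$. The two terms on the right have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. Thus

$$\|J^+\|_*\ge\|JP\|_*+\|(I-P)g\|_2 .$$

Since $\|JP\|_*\ge\|J\|_*-n\|J(I-P)\|$, this gives the second bound in the maximum. Taking $P=I$ gives the first. ∎
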